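# What the Age of Information of One Source Reveals About the Others in Multi-Source M/G/1/1 Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bufferless server shared by finitely many Poisson sources whose packets have positive service times with a common general distribution. Under source-agnostic preemption, or without preemption, the age of information (AoI) of a source depends on the other sources only through their total rate. We ask how much more it reveals under source-aware preemption, when the source's own rate and the service time distribution are known. For exponential service, it reveals nothing more. For every other service time distribution, we prove that the AoI distribution of one source determines the number and the individual rates of all the others, up to at most one ambiguity. The ambiguity is the repeated exchange of one fixed group of sources for another. It is absent for all non-exponential gamma, Weibull, and phase-type distributions, for deterministic and uniform service, and for every heavy-tailed distribution. It can nevertheless occur: we construct non-exponential distributions under which systems of very different sizes give a source AoI processes with the same law.

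## I. Introduction

Monitoring applications often send the updates of many sensors through one server. The age of information (AoI) [1] measures how well each sensor is served: it is the time since the newest update available at the sink was generated. Because the server is shared, the AoI of one sensor also carries information about the others. This is useful to a user who wants to measure the system, and undesirable to users who want to keep their activity private.

The bufferless multi-source queue has been analyzed under several packet management policies. The authors of [2] and [3] obtained the average AoI of the M/G/1/1 model under source-agnostic preemption and without preemption, respectively. Source-aware preemption, in which a packet can only replace a packet of its own source, was treated for exponential service in [4] and for phase-type service in [5]. Building on the general formula of [6], Moltafet, Leinonen, and Codreanu [7] derived the moment generating function (MGF) of the AoI under all three policies for general service times. The works [8] and [9] extended the source-aware analysis to probabilistic preemption and to preemption that depends on the elapsed service time. For a first-come first-served queue, the authors of [10] described the effect of aggregated background traffic on a tagged source. All these works compute the AoI from the system parameters.

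The reverse direction has been studied in other settings. The authors of [11] formulated inverse problems for queues probed by a tagged flow, and [12] quantified what a shared scheduler leaks about another user's arrivals. Source-aware preemption is also an instance of Poisson restart, whose completion time transform is classical [13, Eq. (5.14)]. The work [14] characterized the distributions that are left invariant by all restarts. Finally, the connection between identifiability of finite mixtures and linear independence, which we use below, is due to Yakowitz and Spragins [15].

In this work, we start from a feature of the formulas in [7]. Two of the three MGFs involve the other sources only through their total rate, whereas the source-aware MGF contains a separate term for each of them. We therefore ask: *can a source determine, from its own AoI, how many other sources there are and how fast each of them samples?* To our knowledge, neither this question nor the underlying linear independence problem for restarted completion times has been considered before.

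### A. Contributions

For the source-aware preemptive policy, with the observing source's rate and the common service time distribution known, we obtain the following results.

- For every non-exponential service time distribution, the AoI distribution identifies the other sources up to at most one exchange of sources. No density or moment assumption is needed.
- We give three necessary conditions for an exchange to exist. They yield complete identification for the standard non-exponential families, including the gamma and Pareto distributions used in [7].
- We construct non-exponential distributions that admit an exchange, so the first result cannot be strengthened to complete identification.

### B. Organization

Section II describes the model and states the results, which are proved in Section III. Section IV works out an example, and Section V concludes the paper.

## II. System Model and Main Results

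Finitely many independent sources send packets to a sink through one server with no waiting room. Source $j$ generates packets as a Poisson process of rate $\lambda_j>0$, and $\lambda=\sum_j\lambda_j$. Service times are i.i.d. copies of a random variable $S\in(0,\infty)$ and are independent of the arrivals. We write $F(t)=\Pr(S\le t)$ and $\bar F=1-F$. For a random variable $X$, let $L_X(s)=\mathbb E[e^{-sX}]$. For a function $f$, let $\hat f(s)=\int_0^\infty e^{-st}f(t)\,dt$.

### A. Packet Management Policy

Under the **source-aware preemptive policy**, a packet that finds the server idle enters service. A packet that finds it busy replaces the packet in service if both come from the same source, and is discarded otherwise.

The source-agnostic preemptive policy always replaces the packet in service, and the non-preemptive policy never does. These two policies ignore source indices, so merging all other sources into one leaves the AoI of a given source unchanged. We therefore study the source-aware policy.

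### B. AoI and Identifiability

Fix a source $c$. Its AoI $\Delta_c(t)$ is $t$ minus the generation time of its most recently delivered packet. Let $\Delta_c$, $A_c$, $T_c$, and $Y_c$ denote its stationary AoI, peak AoI, system time of a delivered packet, and interdeparture time. By [7, Lemma 1],

$$
L_{\Delta_c}(s)=L_{T_c}(s)\,\frac{1-L_{Y_c}(s)}{s\,\mathbb E[Y_c]},\qquad L_{A_c}(s)=L_{T_c}(s)L_{Y_c}(s). \tag{1}
$$

We describe the other sources by their **profile** $\nu$, where $\nu(r)$ is the number of sources $j\ne c$ with $\lambda_j=r$. Their total rate is $\sum_r r\nu(r)$.

Given $F$ and $\lambda_c$, two profiles are **equivalent** if they yield the same distribution of $\Delta_c$. Lemma 1 below shows that equivalence does not depend on $\lambda_c$. We call $F$ **revealing** if no two distinct profiles are equivalent.

### C. Summary of the Main Results

**Theorem 1.** *For every service time distribution $F$ on $(0,\infty)$, exactly one of the following holds.*

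1. *$F$ is exponential, and two profiles are equivalent if and only if they have the same total rate.*
2. *$F$ is revealing.*
3. *There is a nonzero, finitely supported function $\chi:(0,\infty)\to\mathbb Z$, depending only on $F$ and satisfying $\sum_r r\chi(r)=0$, such that $\nu$ and $\tilde\nu$ are equivalent if and only if $\nu-\tilde\nu$ is an integer multiple of $\chi$.*

In the third case we call $F$ **exceptional**. The positive and negative parts of $\chi$ are then two groups of sources, and exchanging copies of one for copies of the other is the only change that source $c$ cannot detect.

Call a function on $[0,\infty)$ *piecewise entire* if it has finitely many breakpoints in each bounded interval and agrees with an entire function on each piece.

**Theorem 2.** *Every exceptional distribution has all of the following properties.*

1. *There are $\mu\ge0$ and $\tau>0$ such that $e^{\mu t}\bar F(t)$ equals $1$ on $[0,\tau)$, does not equal $1$ on any longer initial interval, and is piecewise affine on $[\tau,2\tau)$.*
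2. *$\mathbb E[e^{\epsilon S}]<\infty$ for some $\epsilon>0$.*
3. *$\bar F$ is not piecewise entire.*

**Theorem 3.** *For every sufficiently large integer $N$, there is an exceptional distribution, with a hazard rate bounded away from zero and infinity, under which the following two profiles are equivalent:*

- *$3(2N+1)$ sources of rate $N+1$;*
- *$(N+1)(2N+1)$ sources of rate $1$, together with $2(N+1)$ sources of rate $2N+1$.*

The theorems and their proofs have the following consequences.

**Corollary 1.** *A non-exponential distribution is revealing in each of the following cases:*

- *$\bar F$ is real-analytic on $(0,\infty)$, as for the gamma, Weibull, log-normal, and phase-type distributions;*
- *$\mathbb E[e^{\epsilon S}]=\infty$ for all $\epsilon>0$, as for the Pareto distribution;*
- *$\bar F$ is piecewise entire, as for deterministic, lattice, uniform, and shifted exponential service times.*

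**Corollary 2.** *Let $F$ be non-exponential. There is a finite set of rates, depending only on $F$, such that a profile using none of them is equivalent to no other profile. A profile consisting of a single source, of any rate, is also equivalent to no other profile.*

**Corollary 3.** *Suppose there is no $\mu\ge0$ for which $\bar F(t)=e^{-\mu t}$ on an initial interval. Then, given $F$ and $\lambda_c$, the values of $\Pr(\Delta_c\le t)$ on an arbitrarily short interval $[0,\epsilon)$ determine the profile.*

**Remark 1.** An observer of the whole AoI sample path needs to know only $\lambda_c$. Almost surely, the path determines the distributions of $\Delta_c$ and $T_c$. The latter is proportional to $e^{-\lambda_ct}F(dt)$ and hence determines $F$.

**Remark 2.** The results extend to the policy of [8], in which a same-source arrival preempts with a known probability $\theta\in(0,1]$. In Lemma 1, $G_r$ is then replaced by $G_{\theta r}$. Two profiles are therefore equivalent under that policy exactly when they are equivalent in our sense after all their rates are multiplied by $\theta$.

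## III. Derivation of the Identifiability Results

We first reduce the problem to one of linear independence. Let $B_r$ be the time for which a source of rate $r$ holds the server, from entering an idle server until its next delivery. Put $G_r(t)=\Pr(B_r>t)$. Conditioning on the arrivals of that source in $(0,t]$ gives $G_r=R_r[\bar F]$, where

$$
R_r[h](t)=e^{-rt}\sum_{n\ge0}r^n\,h^{*(n+1)}(t) \tag{2}
$$

for a locally bounded function $h$, and $*$ denotes convolution on $[0,\infty)$. Taking transforms gives the restart formula [13]

$$
\hat G_r(s)=\frac{b(s+r)}{1-r\,b(s+r)}=\frac1{s+k(s+r)}, \tag{3}
$$

where

$$
b(z)=\frac{1-L_S(z)}{z},\qquad k(z)=\frac{zL_S(z)}{1-L_S(z)} .
$$

Both functions are analytic on $\operatorname{Re}z>0$, and $b$ is the transform of $\bar F$. In particular, $\mathbb E[B_r]=1/k(r)<\infty$.

**Lemma 1.** *Given $F$ and $\lambda_c$, each of the following determines the others: the distribution of $\Delta_c$, the distribution of $A_c$, the law of the stationary process $\Delta_c(\cdot)$, and the function*

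$$
\Phi_\nu(t)=\sum_r r\,\nu(r)\,G_r(t).
$$

*Proof.* Let $W_c$ be the time from a delivery of source $c$ until that source next enters service. Conditioning on the first arrival after the delivery gives

$$
(\lambda+s)L_{W_c}(s)=\lambda_c+\sum_{j\ne c}\lambda_j\big(1-s\hat G_{\lambda_j}(s)\big)L_{W_c}(s).
$$

Hence

$$
L_{W_c}(s)=\frac{\lambda_c}{\lambda_c+s+s\hat\Phi_\nu(s)},\qquad L_{Y_c}(s)=L_{W_c}(s)L_{B_{\lambda_c}}(s), \tag{4}
$$

which is a rearrangement of [7, Proposition 1].

The AoI process is built from i.i.d. triples $(W_c,B_{\lambda_c},T_c)$. In each triple, $W_c$ is independent of $(B_{\lambda_c},T_c)$, and the law of this pair depends only on $F$ and $\lambda_c$. Thus $\Phi_\nu$ determines the law of the process, and with it the distributions of $\Delta_c$ and $A_c$.

Conversely, either transform in (1) determines $L_{Y_c}$. For the first one, note that $sL_{\Delta_c}(s)/L_{T_c}(s)\to1/\mathbb E[Y_c]$ as $s\to\infty$. By (4), $L_{Y_c}$ determines $\Phi_\nu$. ∎

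By Lemma 1, two distinct equivalent profiles give an identity

$$
\sum_{j=1}^J a_jG_{r_j}(t)=0,\qquad 0<r_1<\dots<r_J,\quad a_j\in\mathbb R\setminus\{0\}. \tag{5}
$$

We call (5) a **relation** if it holds for all $t\ge0$. We associate with it

$$
P(t)=\sum_j a_je^{-r_jt},\qquad \omega_n=\sum_ja_jr_j^n,\qquad m=\min\{n:\omega_n\neq0\}.
$$

The function $P$ has finitely many real zeros, and its zero at the origin has order exactly $m$. Setting $t=0$ in (5) gives $\omega_0=0$, so $m\ge1$ and $J\ge2$.

We will repeatedly use the identities

$$
R_r[1]=1,\qquad R_r[e^{\mu t}h]=e^{\mu t}R_r[h]\quad(\mu\in\mathbb R), \tag{6}
$$

which follow from (2). Below, $I$ denotes integration from the origin, and $\kappa$ denotes a positive constant that may change from line to line.

### A. A Relation Forces a Constant Hazard Rate Near Zero

In this subsection, we only assume that (5) holds on some interval $[0,t_0)$. The first step bounds the probability of very short service times.

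**Lemma 2.** *As $t\downarrow0$, $F(t)=O(t\log(1/t))$.*

*Proof.* Expand $G_r(t)=\sum_nC_n(t)r^n$. Since $0\le\bar F^{*(n+1)}(t)\le t^n/n!$, we have $|C_n(t)|\le(2t)^n/n!$. Equation (5) reads $\sum_{n\ge m}\omega_nC_n(t)=0$, so $|C_m(t)|\le\kappa t^{m+1}$ for small $t$. For all remaining $t$, the same bound follows from $|C_m(t)|\le(2t)^m/m!$. Hence $\hat C_m(s)=O(s^{-m-2})$ as $s\to\infty$.

For real $s>0$, put $u_j(s)=s^{j-1}k^{(j)}(s)$. On the disc $|z-s|\le s/2$ we have $|L_S(z)|\le L_S(s/2)\to0$, so $|k(z)|=o(s)$ there. Cauchy's estimates give $u_j(s)\to0$ for every $j\ge0$.

Setting $r=sx$ in (3) shows that $s^{m+1}\hat C_m(s)$ is the coefficient of $x^m$ in

$$
\Big(1+\sum_{j\ge0}u_j(s)\,x^j/j!\Big)^{-1}. \tag{7}
$$

This coefficient is therefore $O(1/s)$. We claim that

$$
k'(s)=u_1(s)=O(1/s). \tag{8}
$$

If $m=1$, the coefficient is $-u_1/(1+u_0)^2$, and (8) follows.

Let $m\ge2$. The coefficient contains the terms $-(1+u_0)^{-2}u_m/m!$ and $(-1)^m(1+u_0)^{-m-1}u_1^m$. Every other term contains some $u_j$ with $2\le j<m$, together with another factor tending to zero. Thus

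$$
(-1)^mu_m=m!\,(1+o(1))\,u_1^m+o(1)\max_{2\le j\le m}|u_j|+O(1/s). \tag{9}
$$

For $j\ge2$, integrating $k^{(j+1)}$ from $s$ to infinity gives

$$
u_j(s)=-\int_1^\infty u_{j+1}(sx)\,x^{-j}\,dx .
$$

This has two consequences. First, $\sup_{[s,\infty)}|u_j|\le\sup_{[s,\infty)}|u_m|$ for $2\le j\le m$. Second,

$$
u_2(s)=\int_{[1,\infty)}(-1)^mu_m(sx)\,\pi(dx) \tag{10}
$$

for a fixed positive measure $\pi$ of mass $1/(m-2)!$.

Let $K(s)=\sup_{[s,\infty)}|u_1|$. Taking suprema in (9) yields, for large $s$,

$$
\sup_{[s,\infty)}|u_j|\le\kappa\big(K(s)^m+1/s\big),\qquad 2\le j\le m. \tag{11}
$$

Suppose that $s|u_1(s)|^m\to\infty$ along a sequence tending to infinity. Replace each point $s$ of the sequence by a maximizer of $|u_1|$ on $[s,\infty)$. This gives points $s_n\to\infty$ with

$$
|u_1(s_n)|=K(s_n)=:K_n\to0,\qquad s_nK_n^m\to\infty .
$$

Since $su_1'(s)=u_2(s)$, (11) gives a fixed constant $\kappa_0$ such that

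$$
|u_1(s_nx)-u_1(s_n)|\le\kappa_0K_n^m\log x,\qquad x\ge1. \tag{12}
$$

Along a subsequence, one of the following cases holds.

*Case 1: $u_1(s_n)=K_n$.* By (9), (11), and (12), the ratio $(-1)^mu_m(s_nx)/K_n^m$ is uniformly bounded and tends to $m!$ for each $x\ge1$. By (10) and dominated convergence, $u_2(s_n)>0$ for large $n$. Then $u_1'(s_n)>0$, which contradicts $u_1(s_n)=K(s_n)$.

*Case 2: $u_1(s_n)=-K_n$.* Put $x_n=1+1/(2\kappa_0K_n)$. For large $n$ we have $K_n^m\le K_n^2$. Using $\log x\le x-1$ in (12), we get $k'\le-K_n/2$ on $[s_n,s_nx_n]$. Hence

$$
k(s_nx_n)\le s_n\Big(u_0(s_n)-\frac1{4\kappa_0}\Big)<0
$$

for large $n$, which contradicts $k>0$.

Therefore $K(s)^m=O(1/s)$. By (11), $u_2(s)=O(1/s)$, and (8) follows from $u_1(s)=-\int_s^\infty u_2(x)\,dx/x$.

Finally, (8) gives $k(s)=O(\log s)$. The lemma follows from $F(t)\le eL_S(1/t)\le e\,t\,k(1/t)$. ∎

**Proposition 1.** *If (5) holds on some interval $[0,t_0)$, then $\bar F(t)=e^{-\mu t}$ on an initial interval, for some $\mu\ge0$.*

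*Proof.* Let $v=e^{\mu t}\bar F-1$, with $\mu$ to be chosen, and write $\|v\|_t=\sup_{[0,t]}|v|$. Take $\epsilon<\min(1,t_0)$ so small that $\|v\|_\epsilon\le1$ and $P$ has no zero in $(0,\epsilon]$. By (6), $\sum_ja_jR_{r_j}[1+v]=0$ on $[0,\epsilon]$.

Expand (2) in powers of $v$. The constant term is $1$. The linear term is

$$
e^{-rt}\sum_{n\ge0}(n+1)r^nI^nv=(1+rI)^2(e^{-rt}v),
$$

as is seen by taking transforms. In $(1+v)^{*(n+1)}(t)$, the terms of degree at least two are bounded in total by $2^{n+1}\|v\|_t^2\,t^n/n!$. Their contribution to the coefficient of $r^n$ in $R_r[1+v](t)$ is therefore at most $2\|v\|_t^2(3t)^n/n!$ in absolute value.

Now sum over $j$ with weights $a_j$, and use $\omega_n=0$ for $n<m$. The sum of the linear terms,

$$
\psi=Pv-2I(P'v)+I^2(P''v),
$$

then satisfies $|\psi(t)|\le\kappa t^m\|v\|_t^2$. It also satisfies $\psi''=Pv''$ on $(0,\epsilon)$ in the sense of distributions.

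Let $Q=1/P$, so that $|Q^{(i)}(t)|\le\kappa t^{-m-i}$ for $i=0,1,2$. Suppose that $|v(t)|\le Mt^\gamma$ on $(0,\epsilon)$, where $\gamma\in\{3/4,1\}$. Then

$$
V=Q\psi-2I(Q'\psi)+I^2(Q''\psi)
$$

is well defined, and $V''=Q\psi''=v''$. Both $v$ and $V$ are right-continuous, so on $(0,\epsilon)$

$$
v-V\ \text{is affine},\qquad |V(t)|\le\kappa M^2t^{2\gamma}. \tag{13}
$$

Here $\kappa$ does not depend on $M$ or on small $\epsilon$.

First take $\mu=0$, so that $v=-F$. Lemma 2 permits $\gamma=3/4$. Since $F(0)=0$, (13) gives $F(t)=\mu_0t+O(t^{3/2})$ for some $\mu_0\ge0$.

Next take $\mu=\mu_0$, so that $v(t)=O(t^{3/2})$. Apply (13) with $\gamma=1$ and $M=\sup_{0<t<\epsilon}|v(t)|/t$. The affine function is $o(t)$ at the origin and hence vanishes. Thus $M\le\kappa\epsilon M^2$. Since $M\to0$ as $\epsilon\to0$, this forces $M=0$ for small $\epsilon$. ∎

### B. A Non-Exponential Distribution Has at Most One Relation

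We now work in the convolution algebra of Schwartz distributions supported in $[0,\infty)$. Its unit is the Dirac mass $\delta$, and $X^{-1}$ denotes a convolution inverse. The operator $I$ is convolution with $(\delta')^{-1}$.

Multiplication by $e^{-rt}$ is an automorphism of this algebra, and it maps $\delta'$ to $\delta'+r\delta$. If $h^{-1}=\delta'+D$, then (2) gives

$$
R_r[h]^{-1}=e^{-rt}(h^{-1}-r\delta)=\delta'+e^{-rt}D. \tag{14}
$$

The next lemma rewrites a relation so that the rates enter only through the multiplier $P$.

**Lemma 3.** *Let $h$ be locally bounded, with $h^{-1}=\delta'+D$, where $D$ is supported in $[\tau,\infty)$ and $\tau>0$. Let $P(t)=\sum_ja_je^{-r_jt}$, with $r_j\ge0$ and $P(0)=0$. Then $\sum_ja_jR_{r_j}[h]=0$ if and only if*

$$
PD=\sum_{n\ge2}(-1)^nI^{n-1}\big(P\,D^{*n}\big). \tag{15}
$$

*Proof.* By (14), $R_r[h]=\sum_{n\ge0}(-1)^nI^{n+1}(e^{-rt}D^{*n})$, and this sum is finite on bounded intervals. Summing with weights $a_j$ replaces $e^{-rt}$ by $P$ and removes the term $n=0$. Convolving with the invertible element $\delta''$ gives (15). ∎

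For the rest of this subsection, let $F$ be non-exponential and let it have a relation. By Proposition 1, $h=e^{\mu t}\bar F$ equals $1$ on a maximal interval $[0,\tau)$, where $0<\tau<\infty$. Write $h=1+v$. Then $v'$ is a locally finite signed measure supported in $[\tau,\infty)$, and

$$
h^{-1}=\delta'+D,\qquad D=\Big(\sum_{n\ge1}(-v')^{*n}\Big)'. \tag{16}
$$

The objects $\mu$, $\tau$, and $D$ depend only on $F$. By (6) and Lemma 3, every relation satisfies (15).

On $(-\infty,2\tau)$, (16) gives $D=-v''$ and (15) gives $PD=0$. The point $\tau$ belongs to $\operatorname{supp}D$, since otherwise $v$ would vanish beyond $\tau$. Consequently,

$$
P(\tau)=0,\qquad h\ \text{is piecewise affine on }[\tau,2\tau). \tag{17}
$$

**Lemma 4.** *Some bounded interval contains infinitely many points of $\operatorname{supp}D$.*

*Proof.* Suppose not. Let $\mathcal A$ be the convolution ring of real measures on $[0,\infty)$ whose supports are finite in each bounded interval. Comparing leftmost atoms shows that $\mathcal A$ is an integral domain. Derivatives of point masses are linearly independent, so $X=\delta'$ is transcendental over $\mathcal A$.

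By (16), $D$ has order at most one. Hence $D=U+V'$, with $U,V\in\mathcal A$ supported in $[\tau,\infty)$. Let $\alpha$ and $\beta$ be the masses of $U$ and $V$ at $\tau$. They are not both zero.

Put $U_j=e^{-r_jt}U$ and $V_j=e^{-r_jt}V$, and define the following elements of $\mathcal A$:

$$
E_j=(\delta+V_j)^{-1},\qquad Z_j=E_j*(U_j+r_jV_j).
$$

Then $\delta'+e^{-r_jt}D=E_j^{-1}*(X+Z_j)$. After denominators are cleared, the relation is a polynomial identity in $X$ over $\mathcal A$. It follows that

$$
\sum_j\frac{a_jE_j}{X+Z_j}=0
$$

as a rational function over the fraction field of $\mathcal A$. Uniqueness of partial fractions gives

$$
\sum_{j:\,Z_j=Z_1}a_jE_j=0. \tag{18}
$$

This sum must have at least two terms.

The mass of $Z_j$ at $\tau$ is $(\alpha+\beta r_j)e^{-r_j\tau}$. By Rolle's theorem, the function $r\mapsto(\alpha+\beta r)e^{-r\tau}$ takes each value at most twice, and at most once if $\beta=0$. Hence $\beta\ne0$, and (18) has exactly two indices, $1$ and $i$.

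The measure $E_j$ has mass $1$ at the origin and mass $-\beta e^{-r_j\tau}$ at $\tau$. Thus (18) gives both $a_1+a_i=0$ and $a_1e^{-r_1\tau}+a_ie^{-r_i\tau}=0$. This is impossible because $r_i\ne r_1$. ∎

**Proposition 2.** *Any two relations of a non-exponential distribution are proportional. Moreover, if a relation exists, then $D=q/P$ on some open interval, for a nonzero polynomial $q$.*

*Proof.* By Lemma 4,

$$
\sigma=\sup\{t:\operatorname{supp}D\cap[0,t]\text{ is finite}\}<\infty .
$$

Put $t_1=\sigma+\tau/2$. For $n\ge2$, each point of $\operatorname{supp}D^{*n}\cap[0,t_1]$ is a sum of $n$ points of $\operatorname{supp}D$. Each summand is at least $\tau$, and hence each is at most $\sigma-\tau/2$. There are only finitely many such sums.

Outside a finite set, the right-hand side of (15) is therefore locally a polynomial on $(0,t_1)$. In contrast, $\operatorname{supp}D\cap(0,t_1)$ is infinite.

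Let $P$ and $\tilde P$ belong to two relations, possibly the same one. Choose a point of $\operatorname{supp}D\cap(0,t_1)$ that lies outside the finite set above and is not a zero of $P\tilde P$. Near this point, (15) gives

$$
D=q/P=\tilde q/\tilde P
$$

for nonzero polynomials $q$ and $\tilde q$. By analyticity, $q\tilde P=\tilde qP$ everywhere.

Let $a(r)$ and $\tilde a(r)$ be the coefficients of $e^{-rt}$ in $P$ and $\tilde P$. The functions $t^ie^{-rt}$ are linearly independent, so $\tilde a(r)q=a(r)\tilde q$ for every $r$. Hence $\tilde a$ is a constant multiple of $a$. ∎

*Proof of Theorem 1.* Let $\Gamma$ be the additive group of finitely supported integer functions $\chi$ with $\sum_rr\chi(r)G_r=0$. By Lemma 1, $\nu$ and $\tilde\nu$ are equivalent exactly when $\nu-\tilde\nu\in\Gamma$.

If $F$ is exponential, (6) gives $G_r=\bar F$ for all $r$. This is the first case, and $\Gamma$ is not cyclic.

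Otherwise, Proposition 2 shows that $\Gamma$ lies in a real vector space of dimension at most one. Evaluation at a suitable rate then embeds $\Gamma$ in $\mathbb Z$. Hence $\Gamma=\{0\}$ or $\Gamma=\mathbb Z\chi$ with $\chi\ne0$, which are the other two cases. Setting $t=0$ gives $\sum_rr\chi(r)=0$. ∎

*Proof of Theorem 2.* Property 1 follows from Proposition 1 and (17).

For property 2, note from (3) that $\hat G_{r_j}$ is meromorphic on $\operatorname{Re}s>-r_j$. The relation therefore extends $\hat G_{r_1}$ meromorphically to $\operatorname{Re}s>-r_2$. Consequently,

$$
b(z)=\frac{\hat G_{r_1}(z-r_1)}{1+r_1\hat G_{r_1}(z-r_1)}
$$

extends meromorphically to $\operatorname{Re}z>r_1-r_2$. It has no pole at the origin, because $zb(z)=1-L_S(z)\to0$ as $z\downarrow0$.

By Landau's theorem [16, Ch. II, Theorem 5b], the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that abscissa is finite. The abscissa of $b$ is thus negative, which proves property 2.

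For property 3, suppose that $\bar F$ is piecewise entire. This class is closed under convolution, because $\int_x^{t-y}f(u)g(t-u)\,du$ is entire in $t$ when $f$ and $g$ are entire. By (16), $D$ then agrees with an entire function $\varphi$ on a subinterval of the interval in Proposition 2. Hence $\varphi P=q$ on $\mathbb C$, and $P$ has finitely many complex zeros. By Hadamard's factorization theorem, $P$ is a polynomial times a single exponential. This contradicts $J\ge2$. ∎

### C. Construction of Exceptional Distributions

To prove Theorem 3, we solve (15) for $D$ and then convert the solution into a survival function. The following lemma provides the positivity needed in the second step. A dot denotes the ordinary derivative on $(0,\infty)$, which exists almost everywhere for the functions below.

**Lemma 5.** *Let $\eta>0$, and let $E$ be a real measure on $[0,\infty)$ with $\int e^{\eta t}|E|(dt)\le\xi\le\eta/4$. There is $p\in[-\xi,\xi]$ with $p=-\int e^{-pt}E(dt)$ such that $(\delta'+E)^{-1}=e^{pt}y(t)$, where $y$ is absolutely continuous and*

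$$
y(0)=1,\qquad|\dot y(t)|\le\xi e^{-\eta t/2},\qquad|y(t)-1|\le2\xi/\eta .
$$

*Proof.* The intermediate value theorem gives $p$. Put $\zeta(t)=\int_{(t,\infty)}e^{-px}E(dx)$, so that $|\zeta(t)|\le\xi e^{-3\eta t/4}$. By the choice of $p$,

$$
e^{-pt}(\delta'+E)=\delta'+p\delta+e^{-pt}E=\delta'*(\delta-\zeta).
$$

Hence $y=1+I\sum_{n\ge1}\zeta^{*n}$. The bounds follow from $\sum_{n\ge1}|\zeta^{*n}(t)|\le\xi e^{-(3\eta/4-\xi)t}\le\xi e^{-\eta t/2}$. ∎

*Proof of Theorem 3.*

**Step 1: Solving (15).** Take

$$
P(t)=1-3e^{-t}+2e^{-2t}=(1-e^{-t})(1-2e^{-t}),\qquad\tau=\log2 .
$$

Then $P(0)=P(\tau)=0$. Moreover, $|P|\le1$ on $[0,\infty)$ and $P\ge3/8$ on $[2\tau,\infty)$.

For real measures supported in $[\tau,\infty)$, use the complete norm $\|D\|=\int e^{-t/2}|D|(dt)$. It is submultiplicative under convolution, and $\|ID\|\le2\|D\|$. With $\delta_\tau$ the unit mass at $\tau$, define

$$
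\Psi(D)=-\epsilon\,\delta_\tau+\frac1P\sum_{n\ge2}(-1)^nI^{n-1}(PD^{*n}).
$$

The first term has norm $\epsilon/\sqrt2$. The second is supported in $[2\tau,\infty)$. On the ball $\|D\|\le\epsilon$, it has norm at most $\frac83\sum_{n\ge2}2^{n-1}\epsilon^n=O(\epsilon^2)$ and Lipschitz constant at most $\frac83\sum_{n\ge2}n(2\epsilon)^{n-1}=O(\epsilon)$.

For small $\epsilon$, the map $\Psi$ is therefore a contraction of this ball. Its fixed point satisfies $\|D+\epsilon\delta_\tau\|=O(\epsilon^2)$, and it solves (15) because $P\delta_\tau=0$. By Lemma 3, the continuous function $h=(\delta'+D)^{-1}$ satisfies

$$
h-3R_1[h]+2R_2[h]=0. \tag{19}
$$

**Step 2: Positivity.** For $i=1,2$, apply Lemma 5 with $E=e^{-it}D$, $\eta=1/2$, and $\xi=\epsilon$. By (14), $R_i[h]=e^{p_it}y_i$, where

$$
p_i=2^{-i}\epsilon+O(\epsilon^2),\qquad|y_i-1|\le4\epsilon,\qquad|\dot y_i|\le\epsilon e^{-t/4}.
$$

Fix $\epsilon\le1/40$ so small that $\gamma=p_1-p_2\in(0,1/4)$. By (19),

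$$
w:=e^{-p_1t}h=3y_1-2e^{-\gamma t}y_2\ge1-20\epsilon\ge1/2 .
$$

We also have $w(0)=1$ and $|\dot w|\le\kappa e^{-\gamma t}$. By (6), $w$ satisfies (19).

**Step 3: Making the rates positive.** Identity (19) uses the rates $0,1,2$. To shift them by $r>0$, let $M=\delta+\dot w$ be the distributional derivative of $w$, and put

$$
u=(w^{-1}+r\delta)^{-1}=M*(\delta'+rM)^{-1}.
$$

By (14), $R_{r+i}[u]=e^{-rt}R_i[w]$ for $i=0,1,2$. Hence

$$
R_r[u]-3R_{r+1}[u]+2R_{r+2}[u]=0. \tag{20}
$$

For small $r$, Lemma 5 applies with $E=rM$, $\eta=\gamma/2$, and $\xi=O(r)$. With the resulting $p$ and $y$,

$$
f:=e^{-pt}u=y+(e^{-pt}\dot w)*y .
$$

As $r\to0$, we have $y\to1$ uniformly and $e^{-pt}\dot w\to\dot w$ in $L^1$. Thus $f\to w$ uniformly on $[0,\infty)$.

Take $r=1/N$ with $N$ large. Then $f$ is bounded and absolutely continuous, with $f(0)=1$ and $f\ge1/4$. Its derivative

$$
\dot f=\dot y+e^{-pt}\dot w+(e^{-pt}\dot w)*\dot y
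$$

is bounded as well.

**Step 4: The service time distribution.** Choose $\mu>4\|\dot f\|_\infty$ and set $\bar F=e^{-\mu t}f$. This function decreases from $1$ to $0$. Its hazard rate $\mu-\dot f/f$ is bounded away from zero and infinity. By (6) and (20),

$$
G_r-3G_{r+1}+2G_{r+2}=0.
$$

The distribution is not exponential, since $G_{r+1}/G_{r+2}=e^{\gamma t}y_1/y_2$ is unbounded.

Replacing $S$ by $S/N$ turns this relation into $G_1-3G_{N+1}+2G_{2N+1}=0$. After multiplication by $(N+1)(2N+1)$, it states that the two profiles in the theorem have the same function $\Phi_\nu$. They are equivalent by Lemma 1, and $F$ is exceptional by Theorem 1. ∎

### D. Proofs of the Corollaries

*Proof of Corollary 1.* The three cases violate properties 1, 2, and 3 of Theorem 2, respectively. In the first case, if $e^{\mu t}\bar F(t)$ equals $1$ on an interval, then it equals $1$ everywhere by analyticity. Theorem 1 now gives the result. ∎

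*Proof of Corollary 2.* Only exceptional distributions need an argument. Take the finite set to be $\operatorname{supp}\chi$. The function $\chi$ takes both signs. Adding a nonzero multiple of it to a profile that avoids this set therefore produces a negative entry, which a profile cannot have.

Now suppose that one source of rate $r$ is equivalent to a different collection of sources with rates $\rho_1,\dots,\rho_n$. Then $\sum_i\rho_i=r$, so every $\rho_i<r$. The resulting relation has

$$
P(t)=\sum_i\rho_i(e^{-\rho_it}-e^{-rt})>0\qquad\text{for all }t>0,
$$

which contradicts (17). ∎

*Proof of Corollary 3.* We use Titchmarsh's convolution theorem [17]: for nonzero locally finite measures on $[0,\infty)$, the left endpoint of the support of a convolution is the sum of the left endpoints of the two supports. Taking $\mu=0$ in the hypothesis shows that the support of $S$ contains the origin. So do the supports of $T_c$, $B_{\lambda_c}$, and $W_c$.

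Suppose that $\nu$ and $\tilde\nu$ give the same AoI distribution on $[0,\epsilon)$. By (1) and Titchmarsh's theorem, they give the same function $\Pr(Y_c>t)/\mathbb E[Y_c]$ there. Its value at $t=0$ determines $\mathbb E[Y_c]$, so the laws of $Y_c$ agree on $[0,\epsilon)$. By (4) and a second application of the theorem, so do the laws of $W_c$ and $\tilde W_c$. Equation (4) also gives

$$
L_{W_c}L_{\tilde W_c}\,\big(\hat\Phi_\nu-\hat\Phi_{\tilde\nu}\big)=\lambda_c\,\frac{L_{\tilde W_c}-L_{W_c}}{s}.
$$

A third application shows that $\Phi_\nu=\Phi_{\tilde\nu}$ on $[0,\epsilon)$. If $\nu\ne\tilde\nu$, Proposition 1 contradicts the hypothesis. ∎

## IV. Numerical Results

We illustrate the results for gamma service times with shape $2$ and mean $1$. In this case $k(z)=4/(z+4)$, and (3) gives

$$
\hat\Phi_\nu(s)=\sum_r\nu(r)\,\frac{r(s+r+4)}{s^2+(r+4)s+4}.
$$

### A. Recovering the Profile

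The function $\hat\Phi_\nu$ is obtained from the AoI distribution through (1) and (4). Each distinct rate contributes exactly one pole $s=-x$ with $0<x<2$. The rate and its multiplicity are then

$$
r=\frac{(2-x)^2}{x},\qquad\nu(r)=\frac{4-x^2}{4r}\,\operatorname*{Res}_{s=-x}\hat\Phi_\nu(s).
$$

### B. Average AoI

Let $g(r)=r(r+4)/4$ and $\ell(r)=r(r+2)(r+6)/16$. Differentiating (1) at the origin gives

$$
\mathbb E[\Delta_c]=\frac2{2+\lambda_c}+\frac{1+\sum_{j\ne c}g(\lambda_j)}{\lambda_c}+\frac{\sum_j\ell(\lambda_j)}{1+\sum_jg(\lambda_j)}. \tag{21}
$$

The table shows the average AoI for $\lambda_c=1$ when there are $n$ other sources, each of rate $1/n$. The last two rows use the formulas of [2] and [3].

| Policy | $n=1$ | $n=2$ | $n=4$ | $n\to\infty$ |
|---|---|---|---|---|
| Source-aware preemptive | 3.667 | 3.481 | 3.391 | 3.301 |
| Source-agnostic preemptive | 4 | 4 | 4 | 4 |
| Non-preemptive | 3.5 | 3.5 | 3.5 | 3.5 |

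Splitting the same traffic between two sources already changes which policy is best for source $c$.

The average alone does not identify the profile. In (21), the other rates enter only through their first three power sums. The rate sets $\{1,5,8,12\}$ and $\{2,3,10,11\}$ share the power sums $26$, $234$, and $2366$, so they give the same average AoI for every $\lambda_c$. By Corollary 1, their AoI distributions differ.

## V. Conclusions

We studied what the AoI of one source reveals in the source-aware preemptive M/G/1/1 queue, given the source's own rate and the common service time distribution. With exponential service, it reveals only the total rate of the other sources. With any other service time distribution, it reveals their number and individual rates, up to at most one exchange. Such an exchange exists for some specially constructed distributions, but for none of the families in Corollary 1. These statements concern exact distributions. How long a source must observe its AoI to estimate the profile reliably remains open.
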